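# The Hidden Penalty of Tangential DFP and BFGS Updates and Its Holonomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

When DFP or BFGS updates use only steps tangent to the constraints, the matrices approximate the Hessian of an augmented Lagrangian whose penalty is never specified. We ask what becomes of this hidden penalty when the tangent space moves. The setting is a smooth periodic family of nondegenerate equality constrained problems, sampled with a small mesh $h$. If the initial matrix and the secant pairs are accurate and the steps uniformly span the tangent space, the penalty is parallel transported by an explicit connection. Let $\gamma$ be the growth rate of its holonomy. Under the same conditions, accuracy on the tangent space is lost at time $(1+o(1))\log(1/h)/(2\gamma)$ if $\gamma>0$, and is never lost if $\gamma<0$. When $\gamma>0$, no choice of tangential steps, gradient differences or convex Broyden parameters prevents the loss. If the tangent space moves at all, then generically $\gamma>0$ for at least one direction of travel. In an example with two variables, Fontecilla's algorithm has tracking error $O(h^2)$ in one direction. In the other, its limiting error is of order $h$ with BFGS and of order one with DFP. Under the conditions above, a correction requiring no evaluations gives error $O(h^2)$ for all time.

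**Key words:** Constrained Optimization, Quasi-Newton Methods, Augmented Lagrangian, Parametric Optimization, Holonomy.

## 1. INTRODUCTION

We study the family of problems

$$\text{minimize } f(x,t)\quad\text{subject to}\quad g(x,t)=0, \tag{1.1}$$

where $x\in R^n$, $g$ has $m$ components, $1\le m<n$, and $t$ is a real parameter. The Lagrangian is $l(x,\lambda,t)=f+g^T\lambda$. Gradients are taken in $x$, a prime denotes $d/dt$, and $|\cdot|$ is the Euclidean norm or the matrix norm it induces. Two assumptions hold throughout.

**A1.** The functions $f$ and $g$ are smooth and have period $\tau$ in $t$.

**A2.** There is a smooth $\tau$-periodic path $(x_*(t),\lambda_*(t))$ on which $\nabla l=0$ and $g=0$. Along it, $G(t)=\nabla g$ has full column rank and $A(t)=\nabla^2 l$ is positive definite on $N(t)=\ker G(t)^T$.

The matrix $A$ may be indefinite. For a single problem, Fontecilla [8] observed that this does not disturb DFP or BFGS updates along tangential steps. On such steps $A$ acts as the positive definite matrix $A+\bar cGG^T$, so the bounded deterioration theory of Broyden, Dennis and Moré [5] applies. The penalty $\bar c$ appears in his analysis but not in his updates. In this they differ from the methods of Tapia [14] and of Byrd, Tapia and Zhang [6], which carry an explicit penalty.

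Each of Fontecilla's matrices nevertheless contains a penalty, and no tangential secant equation measures it. *How does this penalty change when the tangent space moves, and does it return when the tangent space does?*

The question matters whenever a matrix is passed from one problem to the next, as in real-time iteration [7]. The tracking estimate of Tran Dinh, Savorgnan and Diehl [15] assumes a uniform bound on the error of the approximate derivatives. Results on the limits of quasi-Newton matrices, such as those of Ge and Powell [9] and Boggs and Tolle [3], concern one fixed Hessian. The rotating counterexamples of Mascarenhas [12] and Liu et al. [11] use specially constructed unconstrained objectives. We know of no earlier result that determines, from the data of (1.1), how long updated matrices remain accurate.

Our mechanism has a counterpart in physics. Transport along a moving projection is due to Kato [10], and its holonomy is Berry's phase [2]. Its realization by many nearby projections appears in Aharonov and Vardi [1]. The projections here are oblique, so the holonomy can change lengths.

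Section 2 gives the basic estimates. Section 3 proves the transport law, the impossibility theorem and the exact lifetime. Section 4 applies them to Fontecilla's algorithm and to ordinary successive quadratic programming (SQP). Section 5 gives a remedy.

### Definitions and Preliminary Results

We use the convex Broyden class

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}+\phi\,(s^TBs)\,qq^T,\qquad q=\frac{y}{y^Ts}-\frac{Bs}{s^TBs}, \tag{1.2}$$

with $y^Ts>0$ and $0\le\phi\le1$. BFGS is $\phi=0$ and DFP is $\phi=1$.

**Definition 1.1:** Let $G$ be $n\times m$ of rank $m$, let $Z$ be an orthonormal basis of $\ker G^T$, and put $P=ZZ^T$. Let $B$ be symmetric and positive definite on $\ker G^T$. We write $W=W(B,G)$ for the unique solution of $G^TW=I$, $PBW=0$. The *hidden penalty* of $B$ is $R(B,G)=W^TBW$.

We have

$$I-WG^T=Z(Z^TBZ)^{-1}Z^TB, \tag{1.3}$$

so $W$ depends smoothly on $G$ and $PB$ alone. For any matrix $X$ with $n$ rows,

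$$X^TBX=(G^TX)^TR(B,G)(G^TX)+Y^TBY,\qquad Y=X-WG^TX=PY. \tag{1.4}$$

If $B$ is positive definite, then $R=(G^TB^{-1}G)^{-1}$ and $W=B^{-1}GR$.

Put $V(t)=W(A(t),G(t))$ and

$$A^R(t)=A+G\,(R-V^TAV)\,G^T.$$

This is the Hessian of an augmented Lagrangian with a matrix penalty, and its hidden penalty is $R$. By (1.4), the positive definite matrices that act as $A$ on $N$ are exactly the $A^R$ with $R$ positive definite.

**Definition 1.2:** Let $\Omega=-V^TG'=V'^TG$, and let $U'=\Omega U$, $U(0)=I$. The *holonomy* of the path is $U(\tau)$. Its *growth rate* $\gamma$ is $1/\tau$ times the logarithm of its spectral radius.

Fix a constant $c_0\ge1$ and an integer $\ell\ge1$. Write $t_k=kh$ and $A_k=A(t_k)$.

**Definition 1.3:** A finite or infinite sequence $(B_k,G_k)$ is *tangential* if $B_0$ is positive definite, $|G_k-G(t_k)|\le c_0h$, and $B_{k+1}$ is obtained from $B_k$ by (1.2) with $s_k\in N_k=\ker G_k^T$. Its *tangential error* is

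$$\delta_k=|(B_k-A_k)P_k|,$$

where $P_k$ is the orthogonal projector onto $N_k$. The sequence is *regular* if, in addition,

$$|B_0|\le c_0,\qquad \delta_0\le c_0h,\qquad |y_k-A_ks_k|\le c_0h|s_k|,$$

and any $\ell$ consecutive steps satisfy

$$\sum_{j=k}^{k+\ell-1}\frac{(s_j^Tz)^2}{|s_j|^2}\ge\frac{|z|^2}{c_0}\qquad\text{for all }z\in N(t_k). \tag{1.5}$$

The number $\delta_k$ is the norm of the operator in the Boggs–Tolle–Wang condition for superlinear convergence [4]. A tangential sequence may use any $y_k$ with $y_k^Ts_k>0$. Thus Powell's damping [13] is allowed, and so is skipping, for which $y_k=B_ks_k$.

All statements are for sufficiently small $h$. The constants $C$, and those in $O(\cdot)$, may depend on the problem, on $c_0$ and $\ell$, and on quantities fixed in the statement. They never depend on $h$ or $k$.

The next lemma is a standard consequence of Floquet theory.

**Lemma 1.4:** For each $\eta>0$ there is $\epsilon>0$ with the following property. If $|L_k-I-h\Omega(t_k)|\le\epsilon h$, then the products $\Psi_{kj}=L_{k-1}\cdots L_j$, $j\le k$, satisfy

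$$|\Psi_{kj}|\le Ce^{(\gamma+\eta)(t_k-t_j)},\qquad |\Psi_{k0}|\ge C^{-1}e^{(\gamma-\eta)(t_k-t_j)}|\Psi_{j0}|.$$

**Proof:** Write $U(t)=Q(t)e^{t\Lambda}Q(0)^{-1}$ with $Q$ complex, nonsingular and periodic. Given $\kappa>0$, a constant similarity brings $\Lambda$ within $\kappa$ of the diagonal matrix $\Delta$ of its eigenvalues. Their largest real part is $\gamma$. For small $\epsilon$ and $h$,

$$|Q(t_{k+1})^{-1}L_kQ(t_k)-e^{h\Delta}|\le2\kappa h.$$

This gives the first bound when $2\kappa<\eta$.

Split vectors as $(u,v)$, where $u$ corresponds to the eigenvalues with real part $\gamma$. Any others have real part at most $\gamma-\nu$ for some $\nu>0$. On the cone $|v|\le|u|$, one transformed factor gives

$$|u_+|\ge(e^{h\gamma}-4\kappa h)|u|,\qquad |v_+|\le(e^{h(\gamma-\nu)}+4\kappa h)|u|.$$

If $8\kappa<\min(\nu,\eta)$, the cone is invariant and $|u_+|\ge e^{h(\gamma-\eta)}|u|$. The cone contains a fixed basis. The first $j$ factors stretch some member of this basis by at least $|\Psi_{j0}|/C$. Following that vector gives the second bound. Q.E.D.

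## 2. PROPERTIES OF TANGENTIAL UPDATES

Replacing $G_k$ by $G_k(V(t_k)^TG_k)^{-1}$ changes it by $O(h)$ and leaves $N_k$, $B_k$ and $\delta_k$ unchanged. In Sections 2 and 3 we therefore assume $V(t_k)^TG_k=I$. We write

$$W_k=W(B_k,G_k),\quad R_k=R(B_k,G_k),\quad L_k=W_{k+1}^TG_k,\quad \Pi_k=I-\frac{s_ky_k^T}{y_k^Ts_k},$$

and form $\Psi_{kj}$ from these $L_k$. We scale each secant pair so that $|s_k|=1$.

**Lemma 2.1:** In a tangential sequence, $a^TB_{k+1}^{-1}a\le a^TB_k^{-1}a$ for every $a$ in the range of $G_k$. Moreover, the BFGS update $\hat B$ of $B_k$ satisfies

$$R(\hat B,G_k)=R_k,\qquad W(\hat B,G_k)=\Pi_kW_k.$$

**Proof:** We have $\hat B^{-1}=\Pi_kB_k^{-1}\Pi_k^T+s_ks_k^T/y_k^Ts_k$, while $s_k^TG_k=0$ and $\Pi_k^TG_k=G_k$. This gives both identities. The inequality follows because $B_{k+1}-\hat B$ is positive semidefinite. Q.E.D.

Thus the BFGS update itself conserves the hidden penalty. Any change comes from the passage from $G_k$ to $G_{k+1}$.

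**Lemma 2.2:** There is $\epsilon_0>0$ such that the following hold in a tangential sequence.

(a) If $\delta_k\le\epsilon_0$, then $|B_kz|\le C|z|$ and $z^TB_kz\ge|z|^2/C$ on $N_k$. Also,

$$W_k=V(t_k)+O(\delta_k+h),\qquad B_k=A^{R_k}(t_k)+O(\delta_k+h+h|R_k|).$$

(b) If $\delta_{k+1}\le\epsilon_0$, then

$$L_k=I+h\Omega(t_k)+O\big(h(\delta_{k+1}+h)\big). \tag{2.1}$$

**Proof:** The bounds on $N_k$ follow from A2, and the estimate of $W_k$ follows from (1.3). Taking $X=I$ in (1.4) gives $B_k=G_kR_kG_k^T+Y_k^TB_kY_k$, where $Y_k=I-W_kG_k^T=P_kY_k$. Likewise $A^R=GRG^T+Y^TAY$ with $Y=I-VG^T$. Comparing the two proves (a).

For (b), put $V_k=V(t_k)$. Since $(W_{k+1}-V_{k+1})^TG_{k+1}=0$,

$$L_k=I+(V_{k+1}-V_k)^TG_k+(W_{k+1}-V_{k+1})^T(G_k-G_{k+1}).$$

The second term is $h\Omega(t_k)+O(h^2)$. The third is bounded by (a). Q.E.D.

**Lemma 2.3:** In a regular sequence, if $\delta_k,\delta_{k+1}\le\epsilon_0$, then

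$$R_{k+1}=L_kR_kL_k^T+O\big((\delta_k+\delta_{k+1}+h)^2\big). \tag{2.2}$$

**Proof:** We have $y_k-B_ks_k=O(\delta_k+h)$, and both $y_k^Ts_k$ and $s_k^TB_ks_k$ lie between positive constants. Hence $q_k=O(\delta_k+h)$. Since $y_k^TW_k=(y_k-B_ks_k)^TW_k$, we also have $\Pi_kW_k=V(t_k)+O(\delta_k+h)$.

Apply (1.4) to $(\hat B,G_k)$ with $X=W_{k+1}$. By Lemma 2.1,

$$R_{k+1}=L_kR_kL_k^T+Y^T\hat BY+O(|q_k|^2),\qquad Y=W_{k+1}-\Pi_kW_kL_k^T.$$

Here $Y=O(\delta_k+\delta_{k+1}+h)$, and its columns lie in $N_k$. For $z\in N_k$,

$$0\le z^T\hat Bz\le z^TB_kz+\frac{(y_k^Tz)^2}{y_k^Ts_k}\le C|z|^2.$$

This proves (2.2). Q.E.D.

The remainder in (2.2) does not involve $|B_k|$, which lets us follow the sequence when $B_k$ is large. The next lemma is where we use the observation of [8].

**Lemma 2.4:** There are $\epsilon_1>0$ and $C_2\ge1$ with the following property. In a regular sequence, if $\rho\ge1$, and $\delta_j\le\epsilon_1$ and $|B_j|\le\rho$ for all $j<k$, then $\delta_k\le C_2h\rho$.

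**Proof:** Put $F_j=(B_j-A_j)P_j$ and let $j<k$. The update (1.2) differs by $O(|q_j|^2)$ from the DFP update $\Pi_j^TB_j\Pi_j+y_jy_j^T/y_j^Ts_j$. The same DFP formula applied to $A_j$ gives $A_j+O(h)$. Since $\Pi_j$ maps $N_j$ into itself,

$$(B_{j+1}-A_j)P_j=\Pi_j^TF_j\Pi_jP_j+O(h+\delta_j^2). \tag{2.3}$$

By (1.2), $|B_{j+1}|\le\rho+C$. Also $P_{j+1}=P_j+O(h)$. Therefore

$$F_{j+1}=\Pi_j^TF_j\Pi_jP_j+O(h\rho+\epsilon_1\delta_j),\qquad \delta_{j+1}\le C(\delta_j+h\rho). \tag{2.4}$$

Choose $\bar c$ so that $A(t)+\bar cG(t)G(t)^T$ is positive definite for all $t$, and let $M(t)$ be its square root. Define

$$\|F\|_t=\max_{0\ne z\in N(t)}\frac{|M(t)^{-1}Fz|}{|M(t)z|}.$$

This is Lipschitz in $t$ with constant $C|F|$, and $\|F_j\|_{t_j}$ is comparable to $\delta_j$.

Consider a window $i\le j<i+\ell\le k$. Freeze $A$, $M$, $N$ and the projector $P$ at $t_i$, and put

$$\bar s_j=Ps_j,\qquad \bar\Pi_j=I-\frac{\bar s_j\bar s_j^TA}{\bar s_j^TA\bar s_j}=\Pi_j+O(h),\qquad \Phi=\bar\Pi_i\cdots\bar\Pi_{i+\ell-1}.$$

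Each $\bar\Pi_j$ maps $N$ into itself, so (2.4) gives

$$F_{i+\ell}=\Phi^TF_i\Phi P+O(h\rho+\epsilon_1\delta_i).$$

Because $A\bar s_j=M^2\bar s_j$, each $M\bar\Pi_jM^{-1}$ is an orthogonal projector. Thus $|M^{-1}\Phi^TM|\le1$.

If $z\in N$ and $|M\Phi z|=|Mz|$, then $\bar s_j^TAz=0$ throughout the window. By (1.5) and A2, this forces $z=0$. The admissible values of $t_i$ modulo $\tau$ and of the $\bar s_j$ lie in a compact set on which (1.5) persists. Hence $|M\Phi z|\le\theta|Mz|$ on $N$ for a fixed $\theta<1$. It follows that

$$\|F_{i+\ell}\|_{t_{i+\ell}}\le(\theta+C\epsilon_1+Ch)\,\|F_i\|_{t_i}+Ch\rho.$$

For small $\epsilon_1$ the coefficient is at most $(1+\theta)/2$. Iterate from $\delta_0\le c_0h$, and use (2.4) in the last, incomplete window. Q.E.D.

## 3. TRANSPORT AND GROWTH OF THE PENALTY

We first identify the matrices that a regular sequence produces.

**Theorem 3.1:** Every regular sequence has the following properties.

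(a) Let $\beta\ge0$ and $\beta>2\gamma$. There is $\epsilon>0$ such that, whenever $he^{\beta t_k}\le\epsilon$,

$$|B_k|\le Ce^{\beta t_k},\qquad \delta_k\le Che^{\beta t_k}.$$

(b) On each fixed bounded interval of time,

$$B_k=A^{R(t_k)}(t_k)+O(h),\qquad R(t)=U(t)\,V(0)^TB_0V(0)\,U(t)^T. \tag{3.1}$$

(c) If $\gamma<0$, then $\delta_k\le Ch$ for all $k$, and the smallest eigenvalue of $B_k$ is at most $C(e^{\gamma t_k}+h)$.

**Proof:** (a) Choose $\beta_1\in(2\gamma,\beta)$. We prove by induction that

$$|B_j|\le C_1e^{\beta t_j},\qquad \delta_j\le C_2C_1he^{\beta t_j},$$

for a constant $C_1\ge c_0$ chosen below. This holds for $j=0$. Suppose it holds for $j<k$.

If $C_1\epsilon$ is small, Lemma 2.4 gives the bound on $\delta_k$. By (2.1), Lemma 1.4 then applies with $2(\gamma+\eta)=\beta_1$. Summing (2.2), we obtain

$$|R_k|\le Ce^{\beta_1t_k}+CC_1^2h^2\sum_{j=1}^ke^{\beta_1(t_k-t_j)}e^{2\beta t_j}. \tag{3.2}$$

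Since $he^{\beta t_j}\le\epsilon$ and $\beta_1<\beta$, the last term is at most $CC_1^2\epsilon e^{\beta t_k}$. Lemma 2.2(a) now gives

$$|B_k|\le C_3(1+C_1^2\epsilon)e^{\beta t_k},$$

with $C_3$ independent of $C_1$ and $\epsilon$. Take $C_1=\max(c_0,2C_3)$, and then take $\epsilon\le C_1^{-2}$ sufficiently small.

(b) By (a), $\delta_k=O(h)$ and $R_k=O(1)$. Equations (2.1) and (2.2) become

$$R_{k+1}=R_k+h\big(\Omega(t_k)R_k+R_k\Omega(t_k)^T\big)+O(h^2).$$

Up to the remainder, this is Euler's method for the linear equation solved by $R(t)$, and $R_0=R(0)+O(h)$. Hence $R_k=R(t_k)+O(h)$. Lemma 2.2(a) gives (3.1).

(c) Take $\beta=0$ and $\beta_1=\gamma$. Then (a) bounds $\delta_k$, and (3.2) gives $|W_k^TB_kW_k|\le C(e^{\gamma t_k}+h)$. Since $G_k^TW_k=I$, the eigenvalue bound follows. Q.E.D.

The limit (3.1) does not depend on the steps or on the Broyden parameters. One circuit restores the problem but replaces the penalty $R$ by $U(\tau)RU(\tau)^T$.

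Our main result shows that an expanding holonomy cannot be overcome by better secant information. It does not assume regularity.

**Theorem 3.2:** Suppose $0<\beta<2\gamma$. There is $\epsilon>0$ such that every tangential sequence with $\delta_j\le\epsilon$ for $0\le j\le k$ satisfies

$$|B_k|\ge\frac{e^{\beta t_k}}{C|B_0^{-1}|}\qquad\text{and}\qquad t_k\le\frac1\beta\log\frac{C|B_0^{-1}|}{h}.$$

In particular, no infinite tangential sequence keeps $\delta_k\le\epsilon$ for all $k$.

**Proof:** We first show that, if $\delta_j\le\epsilon_0$ for $j\le k$, then

$$|\Psi_{k0}|^2\le C\,|B_0^{-1}|\,\min\{|B_k|,\,1+k\}. \tag{3.3}$$

Choose a unit vector $u$ with $|\Psi_{k0}u|=|\Psi_{k0}|$, and put

$$a_j=G_j\Psi_{j0}u,\qquad \mu_j=a_j^TB_j^{-1}a_j.$$

Then $a_{j+1}=G_{j+1}W_{j+1}^Ta_j$. By the transpose of (1.3),

$$a_j-a_{j+1}=B_{j+1}z_j\qquad\text{for some }z_j\in N_{j+1}.$$

Since $z_j^Ta_{j+1}=0$, Lemmas 2.1 and 2.2(a) give

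$$\mu_j\ \ge\ a_j^TB_{j+1}^{-1}a_j\ =\ \mu_{j+1}+z_j^TB_{j+1}z_j\ \ge\ \mu_{j+1}+C^{-1}|a_j-a_{j+1}|^2.$$

Consequently $|a_k|^2\le|B_k|\mu_k\le|B_k|\mu_0$. Also $\sum_{j<k}|a_j-a_{j+1}|^2\le C\mu_0$, so the Cauchy–Schwarz inequality yields

$$|a_k|^2\le2|a_0|^2+Ck\mu_0.$$

Now $|a_0|\le C$, $\mu_0\le C|B_0^{-1}|$ and $|a_k|\ge|\Psi_{k0}|/C$. Furthermore $|B_0^{-1}|\ge1/C$, because $B_0$ is bounded on $N_0$. This proves (3.3).

Choose $\eta>0$ with $2(\gamma-\eta)>\beta$. For small $\epsilon$, (2.1) and Lemma 1.4 give

$$|\Psi_{k0}|^2\ge C^{-1}e^{2(\gamma-\eta)t_k}\ge C^{-1}(1+t_k)e^{\beta t_k}.$$

Since $1+k\le(1+t_k)/h$, both conclusions follow from (3.3). Q.E.D.

The proof uses the update only through the inequality of Lemma 2.1. The theorem therefore still holds if any finite number of updates, with steps in $N_k$, is made at each time $t_k$.

For regular sequences the upper and lower bounds meet.

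**Theorem 3.3:** Suppose $\gamma>0$, and fix a sufficiently small $\epsilon>0$. Consider regular sequences with $|B_0^{-1}|\le c_0$, continued until the first time $T_h$ at which $\delta_k>\epsilon$. Uniformly over these sequences,

$$\lim_{h\to0}\frac{T_h}{\log(1/h)}=\frac1{2\gamma}.$$

**Proof:** Take $\epsilon\le\epsilon_0$ so small that Lemma 1.4 applies before $T_h$ with $\eta=\gamma/2$. Now let $0<\eta<\gamma$ be arbitrary, and let $t_j$ be the last grid point below $\log(1/h)/(2\gamma+2\eta)$.

Theorem 3.1(a), with $\beta=2\gamma+\eta$, shows that $\max_{i\le j}\delta_i\to0$ as $h\to0$. Hence $T_h>t_j$. Lemma 1.4 also gives $|\Psi_{j0}|\ge C^{-1}e^{(\gamma-\eta)t_j}$.

For $t_j\le t_k<T_h$, the second bound of Lemma 1.4 and (3.3) imply

$$2(\gamma-\eta)t_j+\gamma(t_k-t_j)\le\log(1/h)+\log(1+t_k)+C.$$

Thus every limit point of $T_h/\log(1/h)$ lies between

$$\frac1{2(\gamma+\eta)}\qquad\text{and}\qquad\frac1{2(\gamma+\eta)}+\frac{2\eta}{\gamma(\gamma+\eta)}.$$

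Let $\eta\to0$. Q.E.D.

It remains to see how often $\gamma$ is positive. Put

$$J=-\int_0^\tau\operatorname{tr}(V^TG')\,dt.$$

**Theorem 3.4:** If $J\ne0$, then $\gamma\ge|J|/(m\tau)$ for at least one of the two directions of travel along the path. If $N(t)$ is not constant, an arbitrarily small change of $f$, quadratic in $x$ and preserving the path, makes $J\ne0$.

**Proof:** Liouville's formula gives $\det U(\tau)=e^J$. Reversing $t$ replaces $U(\tau)$ by its inverse. This proves the first claim.

Let $P(t)$ be the orthogonal projector onto $N(t)$, and add $\kappa(x-x_*)^TPG'G^T(x-x_*)$ to $f$. The path and $Z^TAZ$ are unchanged. The matrix $V$ becomes $V-\kappa Z(Z^TAZ)^{-1}Z^TG'$, and $J$ becomes

$$J+\kappa\int_0^\tau\operatorname{tr}\big(G'^TZ(Z^TAZ)^{-1}Z^TG'\big)\,dt.$$

The integral is positive unless $Z^TG'\equiv0$, in which case $N(t)$ is constant. So $J$ vanishes for only one value of $\kappa$. Q.E.D.

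Since $J$ is continuous in $A$, $G$ and $G'$, the condition $J\ne0$ is also open. This is the sense in which it is generic.

**Example 3.5:** Growth can occur arbitrarily near the solution of one fixed problem. Let

$$p(x)=(x_1-x_2x_3,\ x_2+x_1x_3),\qquad \varphi(x)=x_3-\tfrac12(x_1^2+x_2^2),$$

and minimize $\frac12\varphi^2-\frac12|p|^2$ subject to $p(x)=b$. The solutions have $\varphi=0$ and $\lambda=b$. The Hessian $A=\nabla\varphi\nabla\varphi^T-GG^T$ is indefinite, and it is positive definite on $N$ for small $b$.

Move $b$ so that $x_*(t)=(r\cos t,r\sin t,r^2/2)$. With $\zeta=(x_1,x_2)^T$ we have $G'^T=-\zeta e_3^T$. Differentiating the optimality conditions gives $V=\partial x_*/\partial b$. From $|b|^2=2x_3+2x_3^3$ we get $e_3^TV=b^T/(1+3x_3^2)$. Since $b^T\zeta=r^2$,

$$J=\frac{2\pi r^2}{1+3r^4/4}>0.$$

Tangent spaces and gradient differences at given $(x,\lambda)$ do not involve $b$. By (3.1), tangential updates for the single problem $b=0$ can therefore make $B_k$ arbitrarily large, with all points and multipliers in any prescribed neighborhood of its solution.

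## 4. TRACKING PROPERTIES

We apply one iteration of algorithm ALG2 of [8] at each time $t_k$. Here $g_k$, $\nabla f_k$ and $G_k=\nabla g$ are evaluated at $(x_k,t_k)$, and $W_k=W(B_k,G_k)$.

**Tracking algorithm.** Given $x_0=x_*(-h)$ and a positive definite $B_0$ independent of $h$.

For $k=0,1,2,\dots$

$$\lambda_{k+1}=-W_k^T\nabla f_k \tag{4.1.a}$$

$$w_k=-B_k^{-1}\nabla l(x_k,\lambda_{k+1},t_k),\qquad v_k=-W_kg_k \tag{4.1.b}$$

$$x_{k+1}=x_k+w_k+v_k \tag{4.1.c}$$

$$s_k=w_k,\qquad y_k=\nabla l(x_k+s_k,\lambda_{k+1},t_k)-\nabla l(x_k,\lambda_{k+1},t_k) \tag{4.1.d}$$

$$\text{obtain }B_{k+1}\text{ from (1.2).} \tag{4.1.e}$$

The *cyclic variant* has the same number of evaluations. It takes $s_k=hP_ke_i$, where $e_i$ is the coordinate vector with $i\equiv k\pmod n$. In either version, a zero $s_k$ is replaced by any vector of length $h$ in $N_k$. The tracking error is

$$E_k=|x_{k+1}-x_*(t_k)|.$$

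**Lemma 4.1:** Let $c_1=1+\max|x_*'|$. If $|x_k-x_*(t_k)|\le c_1h$ and $\delta_k$ is below a fixed threshold, then

$$E_k\le Ch(\delta_k+h),\qquad |x_{k+1}-x_*(t_{k+1})|\le c_1h,\qquad |y_k-A_ks_k|\le Ch|s_k|.$$

**Proof:** Put $d=x_k-x_*(t_k)$ and $p=w_k+v_k$. Then $G_k^Tp=-g_k$ and $P_k(B_kp+\nabla f_k)=0$. Taylor's theorem gives $g_k=G_k^Td+O(h^2)$ and

$$P_k\nabla f_k=P_k\nabla l(x_k,\lambda_*(t_k),t_k)=P_kA_kd+O(h^2).$$

Therefore

$$G_k^T(p+d)=O(h^2),\qquad P_kB_k(p+d)=O\big(h(\delta_k+h)\big).$$

Lemma 2.2(a) gives the first bound. It implies $E_k\le h$, and hence the second.

Both $p$ and $v_k$ are $O(h)$, so $s_k=O(h)$. Finally,

$$\lambda_{k+1}-\lambda_*(t_k)=-W_k^T\nabla l(x_k,\lambda_*(t_k),t_k)=O(h).$$

The third bound follows from Taylor's theorem. Q.E.D.

**Theorem 4.2:** Fix a sufficiently small $\epsilon>0$. Both versions of the algorithm are well defined up to the first time $T_h$ at which $\delta_k>\epsilon$.

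(a) If $\gamma>0$, then $T_h=O(\log(1/h))$.

(b) Suppose $B_0=A^R(0)$ with $R$ positive definite, and either $n-m=1$ or the cyclic variant is used. Then (3.1) holds and $E_k=O(h^2)$ on bounded time intervals. If $\gamma<0$, then $E_k\le Ch^2$ for all $k$. If $\gamma>0$, then $T_h\sim\log(1/h)/(2\gamma)$.

**Proof:** We have $w_k\in N_k$. By Lemma 4.1 and induction, $y_k^Ts_k>0$ before $T_h$, and the run up to $T_h$ is a tangential sequence with $c_0$ independent of $\epsilon$. Theorem 3.2 gives (a).

If $n-m=1$, then (1.5) holds with $\ell=1$. In the cyclic variant, the terms of (1.5) are at least $(e_i^TP_jz)^2$, and $P_jz=z+O(h)|z|$. So (1.5) holds with $\ell=n$. In both cases the sequence is regular. Theorems 3.1 and 3.3 and Lemma 4.1 give (b). Q.E.D.

The step (4.1.c) is the usual SQP step. Ordinary SQP updates along this whole step, but when only the objective moves, the whole step is almost tangential.

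**Theorem 4.3:** Suppose that $g$ does not depend on $t$, that $x_*'$ never vanishes, and that $0<\beta<2\gamma$. Replace (4.1.d) by $s_k=x_{k+1}-x_k$ and any $y_k$ with $y_k^Ts_k>0$. There is $\epsilon>0$ such that

$$\delta_k+h|B_k|>\epsilon\qquad\text{at some time }t_k\le\beta^{-1}\log(1/h)+C.$$

**Proof:** Suppose $\delta_j+h|B_j|\le\epsilon$ for $j\le k$. The first two bounds of Lemma 4.1 do not involve the update. They give

$$s_j=hx_*'(t_j)+O\big(h(\epsilon+h)\big),$$

so $|s_j|$ is comparable to $h$. Each step satisfies the linearized constraints, and $g(x_0)=0$. Hence $G_j^Ts_j=-g(x_j)=O(h^2)$.

The matrices $\hat G_j=(I-s_js_j^T/|s_j|^2)G_j$ therefore satisfy $\hat G_j=G(t_j)+O(h)$ and $\hat G_j^Ts_j=0$. So $(B_j,\hat G_j)$ is a tangential sequence. Its tangential error is at most

$$\delta_j+Ch(1+|B_j|)\le C(\epsilon+h).$$

For small $\epsilon$, Theorem 3.2 bounds $t_k$. Q.E.D.

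This covers full-step SQP with Powell's damped BFGS update. By Theorem 3.4, the hypothesis $\gamma>0$ holds generically, for at least one direction of travel, whenever the tangent space varies along the path.

The next example shows what can happen to the iterates after time $T_h$. Let $u(t)=(\cos t,\sin t)^T$, $z=u'$ and $\alpha>0$. Consider

$$\text{minimize }\tfrac12(z^Tx)^2+\alpha(z^Tx)(u^Tx)\quad\text{subject to}\quad u^Tx=1. \tag{4.2}$$

Here $x_*=V=u-\alpha z$ and $\gamma=\Omega=\alpha$.

**Theorem 4.4:** Apply algorithm (4.1) to (4.2), with $B_0=A^R(0)$ and $R>0$. For each small $h$,

$$\lim_{k\to\infty}E_k=\begin{cases}2\alpha^2h+O(h^2)&\text{with BFGS},\\ \alpha-\tan(h/2)&\text{with DFP}.\end{cases}$$

If $t$ is replaced by $-t$ in (4.2), both updates give $E_k\le Ch^2$ for all $k$.

**Proof:** The reversed problem has $\gamma=-\alpha$, so the last claim is Theorem 4.2(b).

In the forward problem write $u_k=u(t_k)$ and $z_k=z(t_k)$. Every secant pair is a multiple of $(z_k,z_k+\alpha u_k)$. The run is therefore always defined, and

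$$B_{k+1}=(z_k+\alpha u_k)(z_k+\alpha u_k)^T+r_ku_ku_k^T,\qquad x_{k+1}=x_*(t_k)+\xi_kz_k,$$

where $r_k=\det B_{k+1}>0$. Put $c=\cos h$, $\sigma=\sin h$, $a=c-\alpha\sigma$ and $b=\sigma+\alpha c$. In the basis $(z_{k+1},u_{k+1})$, the matrix $B_{k+1}$ has entries

$$B_{zz}=a^2+r_k\sigma^2,\qquad B_{zu}=ab-r_k\sigma c.$$

At $(x_{k+1},t_{k+1})$, the reduced gradient and the constraint value are

$$\pi_k=-(1+\alpha^2)\sigma+(c+\alpha\sigma)\xi_k,\qquad \nu_k=a-1+\sigma\xi_k.$$

The next step has $u$-component $-\nu_k$ and $z$-component $(B_{zu}\nu_k-\pi_k)/B_{zz}$. Hence

$$\xi_{k+1}=\Big(1-\frac1{B_{zz}}\Big)\pi_k+\Big(\frac{B_{zu}}{B_{zz}}-\alpha\Big)\nu_k. \tag{4.3}$$

This recurrence is affine in $\xi_k$. If its coefficients converge to those of a contraction, then $\xi_k$ converges to the fixed point of that contraction.

For BFGS, Lemma 2.1 gives $r_{k+1}=r_k/B_{zz}$, that is, $1/r_{k+1}=a^2/r_k+\sigma^2$. Since $0<a<1$, we get $r_k\to(1-a^2)/\sigma^2$. Thus $B_{zz}\to1$ and

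$$B_{zu}\to ab-c(1-a^2)/\sigma=-\alpha+O(h).$$

The limit of (4.3) is $\xi\mapsto(-2\alpha+O(h))(a-1+\sigma\xi)$. This is a contraction with fixed point $2\alpha^2h+O(h^2)$.

For DFP, $y^TV=0$ shows that the update conserves $V^TBV$. Hence

$$r_{k+1}=(c+\alpha\sigma)^2r_k+(1+\alpha^2)^2\sigma^2.$$

Since $c+\alpha\sigma>1$, we have $r_k\to\infty$. Thus $1/B_{zz}\to0$ and $B_{zu}/B_{zz}\to-c/\sigma$. The limit of (4.3) is the constant map with value

$$-(1+\alpha^2)\sigma+(c+\alpha\sigma)(1-a)/\sigma=\alpha-\tan(h/2).$$

Q.E.D.

With DFP, $x_{k+1}$ approaches $u_k-\tan(h/2)z_k$, the point where two consecutive constraint lines meet. This point does not depend on $\alpha$, although the solution does.

## 5. A MODIFIED ALGORITHM

It is classical that adding a term $G_kDG_k^T$ to a matrix does not change its action on $N_k$; this is the freedom used in [8]. We use it to hold the hidden penalty fixed. Choose a positive definite $m\times m$ matrix $\bar R$. Let $\tilde B$ be the result of the update (1.2), and replace (4.1.e) by

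$$B_{k+1}=\tilde B+G_k\big(\bar R-(G_k^T\tilde B^{-1}G_k)^{-1}\big)G_k^T. \tag{5.1}$$

The secant equation still holds, and $B_{k+1}$ is positive definite by (1.4). No further evaluations are needed. For BFGS, Lemma 2.1 shows that the $m\times m$ inverse in (5.1) is the one already used in (4.1.a).

**Theorem 5.1:** Let $B_0=A^R(0)$ with $R$ positive definite, and suppose that $n-m=1$ or that the cyclic variant is used. Whatever the holonomy, the modified algorithm is well defined, and for all $k\ge1$,

$$B_k=A^{\bar R}(t_k)+O(h),\qquad E_k\le Ch^2.$$

In particular, $B_k$ and $B_k^{-1}$ are bounded independently of $k$ and $h$.

**Proof:** Fix a small $\epsilon$ and suppose $\delta_j\le\epsilon$ for $j\le k$. By Lemma 4.1, the secant pairs satisfy the accuracy condition of Definition 1.3. Condition (1.5) holds as in Theorem 4.2.

The correction does not change $B_{j+1}P_j$, so (2.3) remains valid. Also $R(B_{j+1},G_j)=\bar R$. The proof of Lemma 2.2(a), applied to $(B_{j+1},G_j)$, gives

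$$B_{j+1}=A^{\bar R}(t_j)+O(\delta_j+h). \tag{5.2}$$

Hence $B_0,\dots,B_{k+1}$ are bounded by a constant $\rho$.

The proof of Lemma 2.4 uses the update only through (2.3) and such a bound. It gives $\delta_{k+1}\le Ch\rho\le\epsilon$. By induction, $\delta_k=O(h)$ for all $k$. The conclusions follow from (5.2) and Lemma 4.1. Q.E.D.

## 6. CONCLUSIONS

The penalty that justifies tangential DFP and BFGS updates is a state variable of the method. In regular sequences it obeys $R'=\Omega R+R\Omega^T$ as the mesh tends to zero. When the holonomy expands, every tangential sequence from a fixed initial matrix loses accuracy within $O(\log(1/h))$ circuits. Refining the mesh is therefore of little help: for a regular sequence, doubling the lifetime asymptotically requires replacing $h$ by $h^2$. With an accurate initial matrix and spanning steps, the correction (5.1) removes the difficulty.

These results are consistent with the local theory of [8], in which the tangent space travels only a finite distance. Two cases are not settled here. When $\gamma=0$, Theorem 3.1 shows that the lifetime of a regular sequence exceeds every fixed multiple of $\log(1/h)$, but we have not found its order. When $n-m>1$, we have not shown that the steps $w_k$ span the tangent space, so Theorems 4.2(b) and 5.1 use cyclic steps. Theorems 3.2, 4.2(a) and 4.3 need no spanning condition.
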